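\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\scal}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Equivalence of the zigzag process and the Gibbs sampler\\ on a class of sparse targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

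\begin{document}
\maketitle

\begin{abstract}
We compare the zigzag process with the random scan Gibbs sampler on targets whose conditional independence graph has bounded degree. We assume bounded second derivatives and a uniform Poincar\'e inequality for the one-dimensional conditionals. When there is no refreshment, we also assume that no partial derivative stays near zero along a long diagonal segment. The two relaxation times then agree up to a factor independent of the dimension. So do the asymptotic variances of every observable, once its stationary variance is added to both. No convexity is needed. For a class of perturbed Gaussian fields on graphs of polynomial growth, we also show that the process mixes from any point $x$ in time $O(|x|_\infty+\log^2 d)$ whenever a blocked Gibbs sampler contracts entropy at a dimension-free rate. The main step is to show that the process can forget many well separated coordinates simultaneously, even with the minimal switching rates.
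\end{abstract}

\section{Introduction}

\subsection{Motivation}

The zigzag process \cite{BFR} is a nonreversible alternative to classical Markov chain Monte Carlo methods. Bierkens, Roberts and Zitt \cite{BRZ} proved that it is ergodic under weak assumptions, even with the \emph{canonical} switching rates, which involve no refreshment and no tuning parameter. They also obtained exponential ergodicity and a central limit theorem, with no control on the constants. This leaves open how the speed of the process compares with that of a classical sampler on the same target.

It could be much faster, since a nonreversible lift can reduce a relaxation time to its square root \cite{DHN,CLP,EL}. It could also be much slower, since the canonical rates vanish on a large part of the state space.

Partial answers are known. The $L^2$ rates of Andrieu, Durmus, N\"usken and Roussel \cite{ADNR} and of Lu and Wang \cite{LW} can be independent of the dimension $d$, but they rely on refreshment and vanish with it. With refreshment and Gaussian velocities, Lu and Luo \cite{LL} bound the mixing time from a cold start by $\sqrt d$, up to logarithms. For the canonical process there are scaling limits for isotropic and for strongly anisotropic Gaussian targets \cite{BKR1,BKR2}, and fluid limits in fixed dimension \cite{ABKR}. The limits in \cite{BKR2}, and a two-dimensional Gaussian example in \cite[Appendix B]{LL}, show that the process is diffusive on certain targets.

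We answer the question, target by target, for a class of sparse models. These are models for which each switch, like each Gibbs update, involves a bounded number of coordinates. On this class the zigzag process and the Gibbs sampler are equally efficient up to a constant, for every observable. The target may be multimodal or arbitrarily badly conditioned. Thus on this class the absence of refreshment costs at most a constant factor, and nonreversibility gains at most a constant factor. Comparisons with the Gibbs sampler are known for Metropolis-within-Gibbs schemes, see for instance \cite{ARZ}. Those schemes hold the other coordinates fixed during an update, whereas the zigzag process moves all of them at all times.

\subsection{Preliminaries}

Let $\bar\pi\propto e^{-U}$ be a probability measure on $\R^d$ with $U\in C^2$. Let $\pi$ be its product with the uniform law on $\{-1,1\}^d$. The zigzag process $Z_t=(X_t,\Theta_t)$ has generator
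\[
\cL f=\theta\cdot\nabla f+\sum_{i=1}^d\lambda_i\,(f\circ F_i-f),\qquad
\lambda_i(x,\theta)=(\theta_i\partial_iU(x))_++\gamma,
\]
where $F_i$ reverses $\theta_i$. The constant $\gamma\ge0$ is the refreshment rate, and $\gamma=0$ is the canonical case. The measure $\pi$ is invariant. We write $Z^i_t$ for the position and velocity of coordinate $i$, $P_t$ for the semigroup, and $\|\cdot\|$, $\scal{\cdot,\cdot}$ for the norm and inner product of $L^2(\pi)$. The \emph{relaxation time} is
\[
t_Z=\inf\{t:\ \|P_tf\|\le e^{-1}\|f\|\text{ for all centred }f\in L^2(\pi)\}.
\]
For centred $f$ we have $\int_0^\infty\|P_tf\|\,dt\le 2t_Z\|f\|$.

The \emph{Gibbs sampler} redraws each $x_i$ at rate one from its conditional law given the other coordinates $x_{-i}$. Its Dirichlet form and relaxation time are
\[
\cD(v)=\sum_i\E_{\bar\pi}\Var(v\mid x_{-i}),\qquad t_G=\sup_v\frac{\Var v}{\cD(v)}\in[1,\infty].
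\]

For $f\in L^2(\bar\pi)$, let $\sigma_Z^2(f)$ and $\sigma_G^2(f)$ be the asymptotic variances $\lim_T T^{-1}\Var\int_0^Tf(X_t)\,dt$ of the two stationary processes. For centred $f$, reversibility gives
\begin{equation}\label{eq:sigmaG}
\sigma_G^2(f)=2\sup_v\frac{\scal{f,v}^2}{\cD(v)} .
\end{equation}
Finally, $\Ent h=\E[h\log h]-\E h\log\E h$ for $h\ge0$.

\subsection{Why the comparison is non-trivial}

A minorization argument for the whole process has to control all $d$ coordinates at once, which typically has a probability exponentially small in $d$. One would rather treat the coordinates separately. Gaussian targets show what stands in the way.

\begin{example}[A coordinate that cannot switch]\label{ex:ridge}
Let $U(x)=\frac12x^\top Ax$ and $\gamma=0$. Along a straight segment, $\theta_i\partial_iU$ has slope $\theta_i(A\theta)_i$. If $A$ is not diagonally dominant this slope can be negative, as observed in \cite[Example 2]{BRZ}. Coordinate $i$ may then be unable to switch until another one has done so. If $(A\theta)_i=0$, the segment can even stay inside $\{\partial_iU=0\}$. We call such a segment a \emph{ridge} for coordinate $i$.
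\end{example}

\begin{example}[A tree]\label{ex:tree}
Take a tree with its leaves at height $0$ and its root at height $k$, in which every vertex other than a leaf has $n=325$ children. Let $B$ be its adjacency matrix and $A=I-\frac3nB$. Since $\|B\|\le2\sqrt n$, the spectrum of $A$ lies in $[2/3,4/3]$. Start the canonical process for $U(x)=\frac12x^\top Ax$ from $x_i=\theta_i=1$ for all $i$, and put $s=1+t$ and $s_l=(3/2)^l$.

We claim that no vertex of height $l$ switches while $s<s_l$. Until the first violation, a vertex $i$ of height $l\ge1$ with $s<s_l$ is at position $s$, and so is its parent if it has one. Each of its children is at a position at least $\min(s,2s_{l-1}-s)\ge s/3$. Hence $\partial_iU\le0$, and no violation can occur.

The root therefore travels to $(3/2)^k\ge(d/2)^{0.07}$, although its stationary variance is at most $3/2$. The mixing time grows at least like a power of $d$, for a sparse Gaussian target with condition number at most two.
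\end{example}

\subsection{Main results}

Fix an integer $K\ge2$. Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line.

\begin{condition}[Sparsity]\label{c:sparse}
There is a graph on $\{1,\dots,d\}$, with degrees at most $K$, such that $\partial_i\partial_jU=0$ whenever $i\ne j$ are not adjacent. Moreover $|\partial_i\partial_jU|\le K$ for all $i,j$, and $0\le\gamma\le K$.
\end{condition}

\begin{condition}[Conditionals]\label{c:cond}
For every $i$ and $x_{-i}$, the conditional law $\mu\propto e^{-U(\cdot,x_{-i})}$ is a probability measure on $\R$ satisfying $\Var_\mu f\le K\int|f'|^2d\mu$.
\end{condition}

\begin{condition}[No long ridge]\label{c:ridge}
For all $i$, $x$ and $\theta$,
\[
\gamma+\max_{0\le t\le K}|\partial_iU(x+t\theta)|\ge1/K .
\]
\end{condition}

These conditions are local, and they put no bound on $t_G$. Condition~\ref{c:ridge} is automatic if $\gamma\ge1/K$. It involves an absolute value, so it allows the negative slopes of Example~\ref{ex:ridge}. It is a coordinatewise form of the geometric control condition of kinetic theory \cite{HKL}.

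\begin{theorem}[Relaxation time]\label{thm:rel}
Under Conditions \ref{c:sparse}--\ref{c:ridge},
\[
c\,t_G\le t_Z\le C\,t_G .
\]
\end{theorem}

\begin{theorem}[Asymptotic variance]\label{thm:var}
Suppose that Conditions \ref{c:sparse}--\ref{c:ridge} hold and $t_G<\infty$. For every $f\in L^2(\bar\pi)$,
\[
c\,\big(\sigma_G^2(f)+\Var f\big)\le\sigma_Z^2(f)+\Var f\le C\,\big(\sigma_G^2(f)+\Var f\big).
\]
\end{theorem}

\begin{remark}
Time measures comparable amounts of work for the two processes. In equilibrium, coordinate $i$ switches at mean rate $\gamma+\frac12\E|\partial_iU|$. This is at most $C$, because $\E(\partial_iU)^2=\E\,\partial_i^2U\le K$. It is at least $c$, because a density on $\R$ with variance at most $K$ has total variation at least $c$.
\end{remark}

\begin{remark}
Let $U(x)=\frac12x^\top Ax+\Phi(x)$ satisfy Condition~\ref{c:sparse}. Suppose that the $|\partial_i\Phi|$ are bounded, and that $A_{ii}$ and $|(A\theta)_i|$ are bounded below by a positive constant for all $i,\theta$. Then Conditions \ref{c:cond} and \ref{c:ridge} hold with $\gamma=0$ once $K$ is large enough. Examples are lattice fields with the double-well terms $-b\log\cosh x_i$, and logistic regression with independent Gaussian priors and a bounded design with boundedly many nonzero entries in each row and column.
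\end{remark}

\begin{remark}
Every Gaussian Markov random field of maximal degree $\Delta$ satisfies Conditions \ref{c:sparse}--\ref{c:ridge} with $\gamma=0$ and $K=K(\Delta)$, after a rescaling of the coordinates. Such a rescaling does not affect the Gibbs sampler. Indeed, normalize $A_{ii}=1$, and then replace $A_{ij}$ by $v_iA_{ij}v_j$ with $v_i$ independent and uniform on $[1,2]$. The event that $|\sum_jA_{ij}v_j\theta_j|<\delta$ for some $\theta$ has probability at most $2^{\Delta+2}\delta$. It is independent of the corresponding events at distance more than two from $i$. For $\delta=\delta(\Delta)$ small, the Lov\'asz local lemma gives a choice of $v$ avoiding all these events.
\end{remark}

Our next result concerns convergence from a fixed starting point.

\begin{condition}[Perturbed Gaussian field]\label{c:field}
We have $U(x)=\frac12x^\top Ax+\Phi(x)$, where $K^{-1}I\le A\le KI$, $A_{ij}=0$ whenever $i\neq j$ are not adjacent, and $|\partial_i\Phi|\le K$. Every ball of radius $n$ in the graph has at most $K(1+n)^K$ vertices.
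\end{condition}

By greedy colouring, fix a partition $S_1,\dots,S_q$ of the vertices with $q\le K^2+1$, such that distinct vertices in the same class are at distance at least three. Let $t_E\ge1$ be a constant such that
\begin{equation}\label{eq:tE}
\Ent_{\bar\pi}h\le t_E\sum_{l=1}^q\E_{\bar\pi}\Ent\big(h\mid(x_j)_{j\notin S_l}\big)\qquad\text{for all }h\ge0 .
\end{equation}
This is the entropy contraction property of the Gibbs sampler that updates one class at a time, and is a block factorization in the sense of \cite{CP}. If $0<mI\le\nabla^2U\le\kappa mI$, then \eqref{eq:tE} holds with $t_E=\kappa$ by a theorem of Ascolani, Lavenant and Zanella \cite{ALZ}.

\begin{theorem}[Mixing time]\label{thm:mix}
Suppose that Conditions \ref{c:sparse}--\ref{c:field} and \eqref{eq:tE} hold. For every $(x,\theta)$ and $0<\varepsilon\le1/2$,
\[
\|\P_{(x,\theta)}[Z_t\in\cdot]-\pi\|_{\mathrm{TV}}\le\varepsilon
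\qquad\text{for all }t\ge C\Big(|x|_\infty+t_E\log^2\frac{d\,t_E}{\varepsilon}\Big).
\]
In particular, if $\Phi$ is convex, a time $C(|x|_\infty+\log^2(d/\varepsilon))$ suffices.
\end{theorem}

The term $|x|_\infty$ is necessary because each coordinate has unit speed. The growth assumption cannot be omitted, since Example~\ref{ex:tree} satisfies all the other hypotheses with $K=326$ and $t_E=2$.

For Gaussian targets, the lower bound of Theorem~\ref{thm:rel} holds up to a logarithm without any of our conditions.

\begin{theorem}[Arbitrary Gaussian targets]\label{thm:gauss}
Let $U(x)=\frac12x^\top Ax$ with $A$ positive definite, and let $\gamma\ge0$. Let $\tilde t_G$ be the relaxation time of the Gibbs sampler that updates coordinate $i$ at rate $\nu_i=\sqrt{A_{ii}}$. For a universal constant $c_0>0$,
\[
t_Z\ge\frac{c_0\,\tilde t_G}{\log(2+\tilde t_G\max_i\nu_i)} .
\]
\end{theorem}

Here coordinate $i$ switches at mean rate $\gamma+\nu_i/\sqrt{2\pi}$, so this Gibbs sampler makes a bounded number of updates per switch.

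\begin{remark}
The constants in Theorems \ref{thm:rel}--\ref{thm:mix} grow very quickly with $K$. These theorems describe scaling and do not decide which sampler wins by a constant factor. They do not cover dense interactions, unbounded second derivatives, or canonical processes with long ridges.
\end{remark}

\subsection{Strategy}

We measure how much of $Z_0$ can be recovered from $Z_\tau$, for a fixed time $\tau$. Wherever $\partial_iU\ne0$, a coordinate moving uphill can switch and join a trajectory moving downhill. The two starting points can then no longer be told apart, even though one of the two trajectories never switched. In Section~\ref{sec:forget} we turn this into an inequality for one coordinate.

We then show that, with probability bounded below, the Poisson clocks of the neighbours of a coordinate make their paths insensitive to it. On such events many coordinates are forgotten independently. The loss of information therefore dominates that of a blocked Gibbs update. Bounding information loss through erasures and tensorization is a classical device \cite{Wit,AG,PW}, which has been used for noisy cellular automata in \cite{Taa}. Our task is to produce the erasures from rates that vanish in some places and are unbounded in others.

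Section~\ref{sec:compare} derives the theorems. The same inequality gives both directions of the comparison: it forces the process to relax, and it forces the velocities to be forgotten, which prevents ballistic motion.

\section{Forgetting}\label{sec:forget}

In this section Conditions \ref{c:sparse}--\ref{c:ridge} are in force. Put
\[
L=K(K+1),\qquad\tau=K+2,\qquad\ell=2\tau+3 .
\]
Then $\|\nabla^2U\|\le L$ and $|\partial_iU(x)-\partial_iU(y)|\le L|x-y|_\infty$. For $k\in\mathbb Z$, let $I_k=[k-1,k+1]$ and $J_k=[k-\ell,k+\ell]$.

\subsection{One coordinate in a moving environment}

Let $\beta:[0,\tau]\times\R\to\R$ be $L$-Lipschitz in each variable, and suppose that
\begin{equation}\label{eq:gcc}
\gamma+\max_{1\le t\le K+1}|\beta(t,y\pm t)|\ge\frac1{2K}\qquad\text{for all $y$ and both signs.}
\end{equation}
Let $W'=\beta(0,\cdot)$, and let $\mu$ be the product of $e^{-W(y)}dy$ with the uniform law on $\{-1,1\}$. Consider a particle with velocity $\vartheta=\pm1$ that switches at rate $(\vartheta\beta(t,y))_++\gamma$. Let $Q$ be its transition kernel over $[0,\tau]$. An integral over an interval below includes both velocities.

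\begin{lemma}\label{lem:one}
For all $k$, all $f\in L^2_{\mathrm{loc}}(\mu)$ and all measurable $\varphi$,
\[
\inf_{m\in\R}\int_{I_k}(f-m)^2\,d\mu\le C\,\cR,\qquad
\cR=\int_{J_k}\mu(dz)\int Q(z,dz')\,\big(f(z)-\varphi(z')\big)^2 .
\]
\end{lemma}

\begin{proof}
Translate so that $I_k=[0,2]$, and write $J=J_k$. By reflecting about $1$ we may assume $b:=W'(1)\ge0$. On all trajectories starting in $J$ we have $|\beta-b|\le B$, where $B=L(\ell+2\tau)$. After adding a constant to $W$, we also have $|W(y)-by|\le C$ on $J$.

Write $f_\pm(a)=f(a,\pm1)$ and $\varphi_\pm(a)=\varphi(a\pm\tau,\pm1)$. Let
\[
D=\{(a,a')\in J^2:\ 0<a'-a<2\tau\}.
\]
For $(a,a')\in D$, the straight trajectories from $(a,+1)$ and $(a',-1)$ cross at time $t=(a'-a)/2$ and position $y=(a+a')/2$. If either trajectory has its only switch there, it ends where the other straight trajectory ends.

\emph{Case 1: $b\le2B$.} All the rates involved are at most $C$, and the density of $\mu$ lies in $[c,C]$ on $J$. Trajectories without a switch give $\int_J(f_\pm-\varphi_\pm)^2\,da\le C\cR$. Trajectories with one switch give
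\[
\iint_D\Big[(\beta_++\gamma)\big(f_+(a)-\varphi_-(a')\big)^2+(\beta_-+\gamma)\big(f_-(a')-\varphi_+(a)\big)^2\Big]da\,da'\le C\cR,
\]
where $\beta_\pm$ are the positive and negative parts of $\beta$ at the crossing point. Together these yield
\begin{equation}\label{eq:cross}
\iint_D(|\beta|+\gamma)\big(f_+(a)-f_-(a')\big)^2\,da\,da'\le C\cR .
\end{equation}

By \eqref{eq:gcc}, every $a\in[0,2]$ has a partner $a'\in[2,2\tau]$ at which the weight $|\beta|+\gamma$ is at least $1/(2K)$. The square of half-side $1/(8KL)$ around $(a,a')$ lies in $D$, and the weight is at least $1/(4K)$ on it. By \eqref{eq:cross} and Jensen's inequality, $f_+$ and $f_-$ are within $C\sqrt{\cR}$ of a common constant, in $L^2$ of the two sides of this square.

In the same way, every $a'\in[0,2\tau+1]$ has a partner $a$ and such a square. Cover $[0,2]$ and $[0,2\tau+1]$ by at most $C$ of these sides, with consecutive sides overlapping by half their length. It follows that $f_+$ is within $C\sqrt\cR$ of a constant in $L^2[0,2]$, and that $f_-$ is within $C\sqrt\cR$ of a constant in $L^2[0,2\tau+1]$. The square attached to $a=1$ shows that these two constants differ by at most $C\sqrt\cR$.

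\emph{Case 2: $b>2B$.} Now $\beta\ge b/2$, so a particle with velocity $-1$ switches only at rate $\gamma$. A particle starting with velocity $+1$ has exactly one switch, located in $dt$, with probability at least $c\,be^{-bt}dt$. Hence
\begin{equation}\label{eq:steep}
\int_Je^{-ba'}(f_--\varphi_-)^2\,da'+\iint_Dbe^{-b(a+a')/2}\big(f_+(a)-\varphi_-(a')\big)^2da\,da'\le C\cR .
\end{equation}
Let $m$ be the average of $f_+$ over $[-1/b,0]$. Restrict the double integral to $[-1/b,0]\times[0,3]$ and apply Jensen's inequality. This gives
\[
\int_0^3e^{-ba'}(\varphi_--m)^2\,da'\le\int_0^3e^{-ba'/2}(\varphi_--m)^2\,da'\le C\cR .
\]
With the first term of \eqref{eq:steep}, this is the required bound for $f_-$. For $f_+$, use
\[
(f_+(a)-m)^2\le2b\int_a^{a+1/b}\Big[\big(f_+(a)-\varphi_-(a')\big)^2+\big(\varphi_-(a')-m\big)^2\Big]da' .
\]
Multiply by $e^{-ba}$ and integrate over $a\in[0,2]$. On the region of integration, the weights $e^{-ba}$, $e^{-b(a+a')/2}$ and $e^{-ba'}$ agree within a factor $e$. The two previous bounds therefore finish the proof.
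\end{proof}

The covering argument in Case 1 is a quantitative analogue of the argument in \cite[Section 2.5]{BRZ} that communicating classes are both open and closed.

\subsection{Shielding}

\begin{lemma}\label{lem:shield}
Let $Z_0$ have law $\pi$, let $S$ be one of the classes $S_l$, and put $\xi=(Z_0^j)_{j\notin S}$. There are random variables $Y=(Y_i)_{i\in S}$ with the following properties.
\begin{itemize}
\item[(a)] Given $\xi$, the pairs $(Z^i_0,Y_i)$, $i\in S$, are independent.
\item[(b)] Given $(\xi,Y)$, the variables $Z_0$ and $Z_\tau$ are independent.
\item[(c)] Conditionally on $\xi$, for every $i\in S$ and every square integrable $f$,
\[
\E\Var\big(f(Z_0^i)\mid Y_i\big)\ge c\,\Var f(Z_0^i).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Construct the process from independent unit Poisson processes $N_j$ on $[0,\tau]\times(0,\infty)$. Coordinate $j$ switches at time $t$ if $N_j$ has a point $(t,u)$ with height $u\le\lambda_j(Z_{t-})$.

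Fix $\xi$ and write $Z_0=(x,\theta)$. The $Z_0^i$, $i\in S$, are then independent. We call their laws $\mu_i$. The \emph{star} of $i\in S$ consists of $i$ and its neighbours. The stars are disjoint, and a neighbour of $i$ has no other neighbour in $S$.

\emph{Quiet neighbours.} For each $i\in S$, use extra randomness to draw $k_i$ uniformly among the $2\ell$ integers $k$ with $x_i\in J_k$. For a neighbour $j$ of $i$, let $b_j$ be the value of $\partial_jU$ at $x$ with $x_i$ replaced by $k_i$. It depends only on $(\xi,k_i)$. Whatever the process does,
\[
|\partial_jU(X_t)-b_j|\le B_0:=L(\ell+\tau)\qquad\text{for }t\le\tau .
\]
Put $\eta=1/(4KL)$ and $B_1=B_0+K+1/\eta$. We distinguish two cases.
\begin{itemize}
\item If $\theta_jb_j\le B_1$, call $j$ \emph{quiet} when $N_j$ has no point of height at most $B_1+B_0+K$. Then $j$ does not switch.
\item If $\theta_jb_j>B_1$, call $j$ \emph{quiet} when $N_j$ has a point in $[0,\eta]\times(K,|b_j|-B_0]$, and has no point with height in $(0,K]$ or in $(|b_j|-B_0,|b_j|+B_0+K]$. Then $j$ switches at the first point with height in $(K,|b_j|-B_0]$. Its rate afterwards is $\gamma\le K$, so it does not switch again.
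\end{itemize}
In both cases $j$ is quiet with probability at least $c$. Whether $j$ is quiet, and its path if it is, are determined by $(\xi,k_i,N_j)$. The path of a quiet neighbour stays within $2\eta$ of one of the lines $x_j\pm t$.

\emph{Definition of $Y_i$.} Let $\omega_i$ consist of $k_i$ and the clocks $N_j$ of the neighbours of $i$. Let $\Omega_i$ be the event that all these neighbours are quiet. It is determined by $(\xi,\omega_i)$, and it has probability at least $c$ given $(\xi,k_i)$. Set
\[
Y_i=\begin{cases}(\omega_i,Z_\tau^i)&\text{on }\Omega_i,\\ (\omega_i,Z_0^i,N_i)&\text{otherwise.}\end{cases}
\]
On $\Omega_i$, the variable $Z^i_\tau$ is a function of $(\xi,\omega_i,Z_0^i,N_i)$. Since the stars are disjoint, (a) follows.

For (b), suppose that we know $(\xi,Y)$ and the clocks outside the stars. For each $i$ such that $\Omega_i$ holds, we know $Z^i_\tau$ and the paths of all the neighbours of $i$. Every remaining coordinate has a known initial state and a known clock, and is not adjacent to any such $i$. Its path can therefore be computed. So $Z_\tau$ is a function of $(\xi,Y)$ and of clocks that are independent of $(Z_0,Y)$.

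\emph{Proof of (c).} On $\Omega_i$, coordinate $i$ evolves as the particle of Lemma~\ref{lem:one}. The force $\beta(t,y)$ is $\partial_iU$, evaluated at $x_i=y$ and at the positions of the neighbours at time $t$. This function is $L$-Lipschitz in each variable, and the corresponding measure $\mu$ is proportional to $\mu_i$. Replacing the paths of the neighbours by straight lines changes $\beta$ by at most $2\eta L=1/(2K)$. Hence Condition~\ref{c:ridge} gives \eqref{eq:gcc}.

On $\Omega_i$ we can write $\E[f(Z_0^i)\mid Y_i]=\varphi_{\omega_i}(Z^i_\tau)$. Apply Lemma~\ref{lem:one} for each value of $\omega_i$, integrate over the clocks of the neighbours, and sum over $k_i$. This gives
\[
\E\Var\big(f(Z_0^i)\mid Y_i\big)\ge c\,\Sigma,\qquad\Sigma=\sum_k\int_{I_k}(f-m_k)^2\,d\mu_i,
\]
where $m_k$ is the $\mu_i$-average of $f$ on $I_k$.

Let $v$ be the piecewise linear function of the position with $v(k)=m_k$. On $[k,k+1]=I_k\cap I_{k+1}$, both $|f-v|$ and $|v'|$ are at most $|f-m_k|+|f-m_{k+1}|$. Condition~\ref{c:cond} now gives
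\[
\Var_{\mu_i}f\le2\int(f-v)^2d\mu_i+2K\int|v'|^2d\mu_i\le C\,\Sigma .\qedhere
\]
\end{proof}

\subsection{Many coordinates at once}

Let $\Pi_l$ be the conditional expectation under $\pi$ given $(x_j,\theta_j)_{j\notin S_l}$, and put
\[
\cB(f)=\sum_{l=1}^q\|f-\Pi_lf\|^2 .
\]

\begin{proposition}\label{prop:key}
For the stationary process and every $f\in L^2(\pi)$,
\[
\cB(f)\le C\,\E\Var\big(f(Z_0)\mid Z_\tau\big)=C\big(\|f\|^2-\|P_\tau^*f\|^2\big).
\]
\end{proposition}

\begin{proof}
Fix a class $S_l$ and condition on $\xi$. The operator $f\mapsto\E[f(Z_0^i)\mid Y_i]$ preserves constants and means. By Lemma~\ref{lem:shield}(c), its norm on centred functions is at most $\sqrt{1-c}$. By (a), the conditional expectation given $Y$ is the tensor product of these operators, so it satisfies the same bound on centred functions \cite{Wit}. Using (b) and Jensen's inequality,
\[
\E\Var\big(f(Z_0)\mid Z_\tau\big)\ge\E\Var\big(f(Z_0)\mid\xi,Y\big)\ge c\,\|f-\Pi_lf\|^2 .
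\]
Now sum over $l\le q\le K^2+1$.
\end{proof}

\section{Comparison with the Gibbs sampler}\label{sec:compare}

Theorems \ref{thm:rel} and \ref{thm:var} need only the first lemma of this section. The other three serve Theorem~\ref{thm:mix}.

\subsection{Smoothing by one sweep}

\begin{lemma}\label{lem:sweep}
Assume Conditions \ref{c:sparse} and \ref{c:cond}, and let $\Pi=\Pi_q\cdots\Pi_1$. For $f\in L^2(\pi)$, the function $\Pi f$ depends only on $x$, and
\[
\|f-\Pi f\|^2+\cD(\Pi f)\le C\cB(f).
\]
If $f\in C^1_c$, then $\Pi f$ is $C^1$ with bounded gradient, and $\|\nabla\Pi f\|^2\le C\cB(f)$.
\end{lemma}

\begin{proof}
Each velocity is averaged out by some $\Pi_l$ and never reappears. Let $f_0=f$ and $f_l=\Pi_lf_{l-1}$. Since $\|f-f_l\|\le\|f-\Pi_lf\|+\|f-f_{l-1}\|$, we have $\|f-f_l\|^2\le C\cB(f)$ for all $l$.

Let $f\in C_c^1$, and write $\nabla_k$ for the gradient in the coordinates of $S_k$. Then $\nabla_kf_k=0$, and for $l\neq k$,
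\[
\nabla_kf_l=\Pi_l\nabla_kf_{l-1}-\Cov_l(f_{l-1},\nabla_kU).
\]
Here $\Cov_l$ and $\Var_l$ refer to the conditional law that defines $\Pi_l$. Differentiation under the integral is justified because $\nabla U$ is Lipschitz and a Poincar\'e inequality implies exponential tails.

This conditional law is a product, so its position marginal has Poincar\'e constant at most $K$. Thus $\Var_l(a\cdot\nabla_kU)\le KL^2|a|^2$ for every vector $a$. The covariance above therefore has Euclidean norm at most $C(\Var_lf_{l-1})^{1/2}$. It follows that
\[
\|\nabla_k\Pi f\|\le C\sum_{l>k}\|f_{l-1}-f_l\|\le C\cB(f)^{1/2}.
\]
Finally, $\cD(\Pi f)\le K\|\nabla\Pi f\|^2$ by Condition~\ref{c:cond}. The bound on $\cD(\Pi f)$ extends to all $f\in L^2(\pi)$, since $\cD$ and $\cB$ are continuous on $L^2$.
\end{proof}

\subsection{Lyapunov functions}

The functions used below are localized variants of the Lyapunov function of \cite[Section 3.4]{BRZ}.

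\begin{lemma}\label{lem:conf}
Assume Conditions \ref{c:sparse} and \ref{c:field}. There are constants $C_1,C_2$, depending only on $K$, with the following property. Let $M\ge\max(d,2)$ and $R\ge|x|_\infty$, and put $r=C_1\sqrt{\log M}$ and $t_1=C_2(R+1)$. Then
\[
\P_{(x,\theta)}\big[\,|X_t|_\infty\le r\text{ for all }t\in[t_1,t_1+M^2]\,\big]\ge1-M^{-4}.
\]
Moreover, $\pi(|x|_\infty>r)\le M^{-4}$.
\end{lemma}

\begin{proof}
For a vertex $o$, let $w_i=e^{-\alpha\dist(o,i)}$, with $\alpha>0$ to be chosen. With $\psi(s)=s/\sqrt{1+s^2}$, define
\[
q_o=\frac12\sum_iw_ix_i(Ax)_i,\qquad V_o=q_o+\sum_iw_i\theta_i\psi(\partial_iU).
\]
The series $A^{-1}=K^{-1}\sum_n(I-A/K)^n$ gives $|(A^{-1})_{ij}|\le K(1-K^{-2})^{\dist(i,j)}$. Adjacent weights have ratio $1+O(\alpha)$. Using polynomial growth, we obtain for all small $\alpha$, with constants independent of $\alpha$,
\begin{gather*}
\sum_iw_i|x_i|\le C\sum_iw_i|(Ax)_i|,\qquad c\sum_iw_ix_i^2\le q_o\le C\sum_iw_ix_i^2,\\
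\theta\cdot\nabla q_o\le\sum_iw_i\theta_i(Ax)_i+C\alpha\sum_iw_i|x_i| .
\end{gather*}
For the bounds on $q_o$, compare it with $\frac12y^\top Ay$, where $y_i=\sqrt{w_i}\,x_i$.

A switch of coordinate $i$ changes $V_o$ by $-2w_i\theta_i\psi(\partial_iU)$. We use $|\partial_iU-(Ax)_i|\le K$, $|s|(1-|\psi(s)|)\le1$, $s-2s_+=-|s|$, and $e^u-1\le u+u^2$ for $|u|\le1$. They give
\[
8e^{-V_o/8}\cL e^{V_o/8}\le-\frac12\sum_iw_i|(Ax)_i|+C\alpha\sum_iw_i|x_i|+C\sum_iw_i .
\]
Fix $\alpha=\alpha(K)$ small enough. Then $\sum_iw_i\le C$, and
\begin{equation}\label{eq:drift}
8e^{-V_o/8}\cL e^{V_o/8}\le-c\sum_iw_i|x_i|+C .
\end{equation}

Let $V=\max_oV_o$. We have $c|x|_\infty^2-C\le V\le C(|x|_\infty^2+1)$ and $V_o\le C|x|_\infty\sum_iw_i|x_i|+C$. So there is $c_1>0$ such that the right side of \eqref{eq:drift} is at most $-c_1\rho$ whenever $\rho\ge C$, $V\le\rho^2$ and $V_o\ge\rho^2/2$.

Put $\rho(t)=\rho_*+\frac{c_1}2(t_1-t)_+$, where $\rho_*$ is a large multiple of $\sqrt{\log M}$. Choose $C_2$ so that $V(x,\theta)\le\rho(0)^2/2$. Let $\zeta$ be the first time at which $V(Z_t)>\rho(t)^2$, and let $H_o=\exp((V_o-\rho(t)^2)/8)$. Before $\zeta$, the quantity $(\partial_t+\cL)H_o$ is nonpositive if $V_o\ge\rho^2/2$, and is at most $C\rho e^{-\rho^2/16}$ otherwise. At time $\zeta$, some $H_o$ is at least one. Dynkin's formula for $\sum_oH_o$ gives
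\[
\P[\zeta\le t_1+M^2]\le de^{-\rho_*^2/16}+Cd\int_0^{t_1+M^2}\rho e^{-\rho^2/16}dt\le CM^3e^{-\rho_*^2/32}\le M^{-4}.
\]
This proves the first claim. For the second, start from $\pi$ to get $\pi(|x|_\infty>r)\le M^{-4}+\pi(|x|_\infty>R)$, and let $R\to\infty$.
\end{proof}

In the next two lemmas, $r$ is as in Lemma~\ref{lem:conf}, and $M\ge d$ exceeds a sufficiently large constant depending on $K$.

\subsection{Continuity in the starting point}

\begin{lemma}\label{lem:merge}
Assume Conditions \ref{c:sparse} and \ref{c:field}, and let $T=C_2(r+3)+3r$. If $|x|_\infty,|x'|_\infty\le r+2$ and $|x-x'|_\infty\le M^{-18}$, then
\[
\|\P_{(x,\theta)}[Z_T\in\cdot]-\P_{(x',\theta)}[Z_T\in\cdot]\|_{\mathrm{TV}}\le CM^{-2}.
\]
\end{lemma}

\begin{proof}
Changing one coordinate at a time, it suffices to prove the bound $CM^{-3}$ when $x'=x+a\theta_ie_i$ with $0<a\le M^{-18}$. Both $T$ and all the rates up to time $T$ are at most $Cr\le M$.

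Call a path from $(x,\theta)$ \emph{good} if three things hold: the first switch of coordinate $i$ occurs in $(a/2,T)$; there are at most $M^6$ switches; and each switch occurs at a rate at least $M^{-6}$. A coordinate that stays in $[-r,r]$ for a time $3r$ must switch. By Lemma~\ref{lem:conf} and first moment bounds, the probability that the path is not good is at most
\[
M^{-4}+aM+dTM\cdot M^{-6}+dTM^{-6}\le CM^{-3}.
\]

Map a good path to the path from $(x',\theta)$ with the same switching times, except that the first switch of $i$ occurs $a/2$ earlier. The two paths have the same endpoint and stay within distance $a$ in the supremum norm. The map is injective and preserves Lebesgue measure on the switching times.

The density of a path is the product of the rates at its switches, multiplied by $\exp(-\int_0^T\sum_j\lambda_j\,dt)$. Corresponding rates differ by at most $La$, and the two integrals differ by at most $a(LdT+M)$. The density of the image is therefore at least
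\[
(1-LaM^6)^{M^6}e^{-a(LdT+M)}\ge1-CM^{-6}
\]
times that of the good path. The claim follows.
\end{proof}

\subsection{Entropy}

A contraction of relative entropy for all initial laws cannot be expected, see \cite{MW}. We prove one for densities that are constant on small cells. Let $\delta=M^{-20}$, and let $r'\in[r+1,r+2]$ be a multiple of $\delta$. A \emph{cell} is a cube of the grid $\delta\mathbb Z^d$ together with one value of $\theta$. The \emph{box} is the set $\{|x|_\infty\le r'\}$.

\begin{lemma}\label{lem:ent}
Assume Conditions \ref{c:sparse}--\ref{c:field} and \eqref{eq:tE}. If $h\ge0$ is constant on cells and vanishes outside the box, then
\[
\Ent_\pi(P_\tau^*h)\le\Big(1-\frac{c}{t_E\log M}\Big)\Ent_\pi h .
\]
\end{lemma}

\begin{proof}
Fix a class $S_l$ and condition on $\xi$, whose positions we may assume to lie in $[-r',r']$. Let $i\in S_l$. Since $\partial_iU=A_{ii}x_i+O(r)$, each grid interval in $[-r',r']$, with either velocity, has $\mu_i$-measure at least $M^{-C}$.

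Let $g$ be a probability density with respect to $\mu_i$ that is constant on these sets and vanishes elsewhere. Then $g\le M^C$. Since $u\log u-u+1\le C(1+\log_+u)(\sqrt u-1)^2$,
\[
\Ent_{\mu_i}g\le C\log M\int(\sqrt g-1)^2d\mu_i\le C\log M\,\Var_{\mu_i}\sqrt g .
\]
Apply Lemma~\ref{lem:shield}(c) to $\sqrt g$, and then the general inequality $\Var\sqrt g\le\Ent g$ conditionally on $Y_i$. We obtain $\E\Ent(g\mid Y_i)\ge\epsilon\Ent_{\mu_i}g$ with $\epsilon=c/\log M$. In other words, for such densities the channel $Z_0^i\mapsto Y_i$ contracts relative entropy by the factor $1-\epsilon$.

This tensorizes, as in \cite{AG}. Order $S_l$, give $(Z_0^i)_{i\in S_l}$ the density proportional to $h$, and let $\KL$ denote the (conditional) relative entropy with respect to the laws obtained when $h=1$. By Lemma~\ref{lem:shield}(a), the chain rule and convexity,
\[
\KL(Y)=\sum_i\KL(Y_i\mid Y_{<i})\le\sum_i\KL(Y_i\mid Z_0^{<i})\le(1-\epsilon)\sum_i\KL(Z_0^i\mid Z_0^{<i})=(1-\epsilon)\KL(Z_0).
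\]
The second inequality holds because the conditional densities are of the type just considered. Averaging over $\xi$ and using Lemma~\ref{lem:shield}(b), we get
\begin{equation}\label{eq:entloss}
\Ent_\pi h-\Ent_\pi(P_\tau^*h)=\E\Ent\big(h(Z_0)\mid Z_\tau\big)\ge\E\Ent\big(h(Z_0)\mid\xi,Y\big)\ge\epsilon\,E_l,
\end{equation}
where $E_l=\E\Ent(h(Z_0)\mid\xi)$.

It remains to write $\Ent_\pi h=\Ent_{\bar\pi}\E[h\mid x]+\E\Ent(h\mid x)$. The first term is at most $t_E\sum_lE_l$, by \eqref{eq:tE} and convexity of $\Ent$. The second is at most $\sum_lE_l$, by tensorization of entropy for the uniform velocities. Summing \eqref{eq:entloss} over $l$ proves the lemma.
\end{proof}

\subsection{Proofs of the main results}

We use two identities for the stationary process and for $g$ in the $L^2$ domain of $\cL$. First, $\cM_t=g(Z_t)-g(Z_0)-\int_0^t\cL g(Z_s)\,ds$ is a martingale with stationary increments, and
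\begin{equation}\label{eq:mart}
\E\cM_t^2=2t\scal{-\cL g,g}.
\end{equation}
Second, let $u\in L^2(\bar\pi)$ be $C^1$ with bounded gradient. Then
\[
\scal{g-P_tg,u}=\E\big[g(Z_t)(u(X_t)-u(X_0))\big]=\int_0^t\scal{P_sg,\theta\cdot\nabla u}\,ds,
\]
and therefore
\begin{equation}\label{eq:adj}
\scal{-\cL g,u}=\scal{g,\theta\cdot\nabla u}.
\end{equation}

\begin{proof}[Proof of Theorems \ref{thm:rel} and \ref{thm:var}]
\emph{Upper bound on $t_Z$.} Let $f\in L^2(\pi)$ be centred. Lemma~\ref{lem:sweep} and Proposition~\ref{prop:key} give
\[
\|f\|^2\le2\|f-\Pi f\|^2+2t_G\cD(\Pi f)\le Ct_G\big(\|f\|^2-\|P_\tau^*f\|^2\big).
\]
So $P_\tau$ has norm at most $(1-c/t_G)^{1/2}$ on centred functions, and $t_Z\le Ct_G$.

From now on assume $t_Z<\infty$. Let $f\in L^2(\bar\pi)$ be centred, and put $g=\int_0^\infty P_tf\,dt$ and $s^2=\sigma_Z^2(f)+\|f\|^2$. Then $-\cL g=f$ and $\sigma_Z^2(f)=2\scal{f,g}$. By Proposition~\ref{prop:key} and \eqref{eq:mart},
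\begin{equation}\label{eq:Bg}
\cB(g)\le C\,\E\big(g(Z_0)-g(Z_\tau)\big)^2\le C\big(\E\cM_\tau^2+\tau^2\|f\|^2\big)\le Cs^2 .
\end{equation}

\emph{Upper bound on $\sigma_Z$.} By \eqref{eq:sigmaG}, Lemma~\ref{lem:sweep} and \eqref{eq:Bg},
\[
\sigma_Z^2(f)=2\scal{f,g-\Pi g}+2\scal{f,\Pi g}\le C\big(\|f\|+\sigma_G(f)\big)s .
\]
Hence $s\le C(\|f\|+\sigma_G(f))$.

\emph{Lower bound on $\sigma_Z$.} Let $v\in C_c^1(\R^d)$ and $u=\Pi v$. The coordinates of a class are conditionally independent, so $\cB(v)\le\cD(v)$ by the Efron--Stein inequality. The function $\theta\cdot\nabla u$ has norm $\|\nabla u\|$ and is orthogonal to all functions of $x$. By \eqref{eq:adj}, Lemma~\ref{lem:sweep} and \eqref{eq:Bg},
\[
|\scal{f,v}|\le|\scal{f,v-u}|+|\scal{g-\Pi g,\theta\cdot\nabla u}|\le Cs\,\cD(v)^{1/2}.
\]
By density and \eqref{eq:sigmaG}, $\sigma_G(f)\le Cs$. This proves Theorem~\ref{thm:var}.

\emph{Lower bound on $t_Z$.} We have $\sigma_Z^2(f)\le4t_Z\|f\|^2$ and $\sup_f\sigma_G^2(f)/\|f\|^2=2t_G$. The last step therefore gives $t_G\le C(t_Z+1)$. Finally, take $f=x_1-\E x_1$. Then $\|P_tf-f\|\le t$, while $\|f\|^2\ge1/\E\,\partial_1^2U\ge1/K$ by the Cram\'er--Rao inequality. So $t_Z\ge c$, and hence $t_G\le Ct_Z$.
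\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Let $M=C_4\,d\,t_E/\varepsilon$ and $n=\lceil C_3t_E\log^2M\rceil$. We choose first $C_3$ and then $C_4$ large, so that in particular $(n+1)\tau\le M^2$. Take $r$ and $t_1$ from Lemma~\ref{lem:conf} with $R=|x|_\infty$.

Define an auxiliary process that starts from $Z_{t_1}$ and follows the zigzag dynamics, with two modifications at each time $t_1+k\tau$, $0\le k\le n$. Its state is redrawn from $\pi$ conditioned on its current cell, and it is then killed if it lies outside the box. Let $h_k$ be its sub-probability density with respect to $\pi$ just after these operations.

Drive both processes by the same Poisson clocks. As long as they have made the same switches, their positions differ by at most $(n+1)\delta\le M^{-18}$ in the supremum norm. A disagreement occurs before time $t_1+n\tau$ with probability at most $dLM^{-18}n\tau\le M^{-4}$. By Lemma~\ref{lem:conf}, with probability at least $1-2M^{-4}$ the auxiliary process survives, and the two final states have the same velocity and satisfy the hypotheses of Lemma~\ref{lem:merge}. In particular, $\int h_k\,d\pi\ge1-2M^{-4}$ for all $k\le n$.

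By Condition~\ref{c:field}, every cell in the box has $\pi$-measure at least $M^{-Cd}$. Thus $\Ent_\pi h_0\le Cd\log M$. Redrawing within cells does not increase entropy. Killing increases it by at most $\pi(|x|_\infty>r')+2M^{-4}\le3M^{-4}$, because $u\log u\ge-1$ for $u\ge0$ and $0\le-m\log m\le1-m$ for $0<m\le1$. Lemma~\ref{lem:ent} now gives
\[
\Ent_\pi h_n\le Cd\log M\Big(1-\frac{c}{t_E\log M}\Big)^n+3nM^{-4}\le4M^{-2}.
\]
By Pinsker's inequality, $\int|h_n-1|\,d\pi\le C/M$.

Run the zigzag dynamics for the further time $T$ of Lemma~\ref{lem:merge}. The law of $Z_{t_1+n\tau+T}$ is then within $C/M\le\varepsilon$ of $\pi$ in total variation. This distance is nonincreasing in time, and $t_1+n\tau+T\le C(|x|_\infty+t_E\log^2M)$.

If $\Phi$ is convex, then $K^{-1}I\le\nabla^2U\le LI$, and we may take $t_E=KL$ by \cite{ALZ}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
The spectral gap of a Gaussian Gibbs sampler is attained by a linear function, see \cite{Amit}. Indeed, the conditional expectation given $x_{-i}$ acts on the $n$-th Hermite chaos as $H_i^{\otimes n}$, where $H_i$ is an orthogonal projection on the linear functions, and $I-H_i^{\otimes n}\ge(I-H_i)\otimes I\otimes\dots\otimes I$. So there is $u(x)=a\cdot x$ with
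\[
\|u\|=1,\qquad\sum_ia_i^2/\nu_i=s:=1/\tilde t_G .
\]

Let $g=\int_0^\infty e^{-st}P_tu\,dt$. This function is continuous, $-\cL g=u-sg$, and $\scal{u,g}\le2t_Z$. Put $g_i(x)=\E_\pi[\theta_ig\mid x]$. The variance of $\cM_1$ is at least the expected sum of its squared jumps, so \eqref{eq:mart} and Jensen's inequality give
\[
\scal{u-sg,g}\ge\frac12\sum_i\E\big[\lambda_i(g\circ F_i-g)^2\big]\ge\sum_i\E\big[|\partial_iU|\,g_i^2\big].
\]
Since $\|g\|^2\ge\sum_i\E g_i^2$, it follows that $\sum_i\E[(s+|\partial_iU|)g_i^2]\le\scal{u,g}\le2t_Z$.

Under $\bar\pi$, the variable $\partial_iU$ is a centred Gaussian with variance $\nu_i^2$. Hence $\E(s+|\partial_iU|)^{-1}\le C_0\nu_i^{-1}\log(2+\nu_i/s)$ for a universal constant $C_0$. By \eqref{eq:adj} and the Cauchy--Schwarz inequality,
\[
1-2st_Z\le\scal{u-sg,u}=\sum_ia_i\E g_i\le\Big(2C_0\,s\,t_Z\log\big(2+\max_i\nu_i/s\big)\Big)^{1/2}.
\]
Either $st_Z\ge1/4$, or the left side is at least $1/2$. The theorem follows in both cases.
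\end{proof}

\begin{thebibliography}{99}

\bibitem{ABKR} S. Agrawal, J. Bierkens, K. Kamatani and G. O. Roberts. Transient regime of piecewise deterministic Monte Carlo algorithms. arXiv:2509.16062, 2025.

\bibitem{AG} R. Ahlswede and P. G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.} 4, 1976.

\bibitem{Amit} Y. Amit. Convergence properties of the Gibbs sampler for perturbations of Gaussians. \emph{Ann. Statist.} 24, 1996.

\bibitem{ADNR} C. Andrieu, A. Durmus, N. N\"usken and J. Roussel. Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. \emph{Ann. Appl. Probab.} 31, 2021.

\bibitem{ALZ} F. Ascolani, H. Lavenant and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.

\bibitem{ARZ} F. Ascolani, G. O. Roberts and G. Zanella. Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416, 2024.

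\bibitem{BFR} J. Bierkens, P. Fearnhead and G. O. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Ann. Statist.} 47, 2019.

\bibitem{BKR1} J. Bierkens, K. Kamatani and G. O. Roberts. High-dimensional scaling limits of piecewise deterministic sampling algorithms. \emph{Ann. Appl. Probab.} 32, 2022.

\bibitem{BKR2} J. Bierkens, K. Kamatani and G. O. Roberts. Scaling of piecewise deterministic Monte Carlo for anisotropic targets. \emph{Bernoulli} 31, 2025.

\bibitem{BRZ} J. Bierkens, G. O. Roberts and P.-A. Zitt. Ergodicity of the zigzag process. \emph{Ann. Appl. Probab.} 29, 2019. arXiv:1712.09875.

\bibitem{CP} P. Caputo and D. Parisi. Block factorization of the relative entropy via spatial mixing. \emph{Comm. Math. Phys.} 388, 2021.

\bibitem{CLP} F. Chen, L. Lov\'asz and I. Pak. Lifting Markov chains to speed up mixing. In \emph{Proc. 31st ACM Symposium on Theory of Computing}, 1999.

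\bibitem{DHN} P. Diaconis, S. Holmes and R. M. Neal. Analysis of a nonreversible Markov chain sampler. \emph{Ann. Appl. Probab.} 10, 2000.

\bibitem{EL} A. Eberle and F. L\"orler. Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041, 2024.

\bibitem{HKL} D. Han-Kwan and M. L\'eautaud. Geometric analysis of the linear Boltzmann equation I. Trend to equilibrium. \emph{Ann. PDE} 1, 2015.

\bibitem{LL} J. Lu and Y. Luo. R\'enyi mixing bounds for kinetic samplers via $L^2$ hypocoercivity. arXiv:2611.03921, 2026.

\bibitem{LW} J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \emph{Ann. Appl. Probab.} 32, 2022.

\bibitem{MW} P. Monmarch\'e and L. Wang. On the entropic convergence for piecewise deterministic samplers: speedup and obstruction. arXiv:2606.26086, 2026.

\bibitem{PW} Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}, Springer, 2017.

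\bibitem{Taa} S. Taati. Reversible cellular automata in presence of noise rapidly forget everything. In \emph{Proc. AUTOMATA}, 2021.

\bibitem{Wit} H. S. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} 28, 1975.

\end{thebibliography}

\end{document}
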